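# When timing cannot beat centrality: space-time budget allocation on reciprocal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer acts on a consensus network through $M$ impulsive campaigns, with a total budget and a saturation $\bar u$ on each action. When the campaigns are far apart, the budget is known to be best allocated by water-filling on centrality. We ask how much can be gained by choosing the dates freely and moving the targets from one campaign to the next. The answer depends on whether the network is reciprocal, that is, satisfies detailed balance.

Let $\mu$ be the centrality-weighted spending, and $\beta$ the centrality-weighted sum of the largest action on each agent. On every reciprocal network starting from consensus, with $\bar u\le 1/2$, every strategy leaves at least a fraction $\exp(-\mu/(1-\beta))$ of the initial opinion gap. For all $\bar u\le1$, we prove the lower bound $e^{-\mu}-o(1)$ as $M\to\infty$ with $M\beta$ bounded. Neither result assumes anything about mixing.

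As a consequence, water-filling is asymptotically optimal among all space-time strategies on every reciprocal topology, provided that centralities decay like a power law, the network starts from consensus, there are many campaigns with at least one full action each, $\mu$ is bounded, and there is no deadline. When many agents are targeted, a directed network with the same centralities can do strictly better. For $\bar u=1$ its optimal residual is $\max(1-\mu,0)$ instead of $e^{-\mu}$.

*Keywords:* Social networks, hybrid systems, reversible Markov chains.

## 1. Introduction

Averaging models of opinion dynamics [1] give a simple recommendation to an advertiser. The final consensus is the centrality-weighted mean of the opinions, so a single campaign should address central agents. With several campaigns the situation changes. The effect of one campaign is still travelling through the network when the next one starts. A marketer who knows the topology can try to choose dates and targets so that each action meets agents whom earlier actions have not yet reached.

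Morărescu, Varma, Buşoniu and Lasaulce [2] formulated this space-time allocation problem as a linear-impulsive system. For campaigns far enough apart that consensus is restored between them, they proved that water-filling on centrality is optimal, and they split the budget over campaigns by dynamic programming. For short gaps they combined a per-campaign rule with an exhaustive search. Their work leaves open how far these policies are from the optimum of the general multilinear problem.

Related control problems have a different structure. Eshghi et al. [3] obtain bang-bang policies for additive inputs, and [4] treats one campaign on an uncertain network. Patel and De Leenheer [5] study a fixed impulse applied periodically to a symmetrizable system, and list uneven spacing as a further question.

The cost in [2] is also the probability that a Markov chain avoids a moving target, as in search theory [6, 7]. Independent looks give Koopman's random search formula $e^{-\mu}$. For a reversible chain, a fixed target and equal gaps, a lower bound of this type follows from the spectral theorem; see [8, 9] for that circle of ideas. For moving targets, the results we know [10, 11, 12] bound avoidance probabilities or hitting times in terms of hitting or mixing times of the chain. We know of no earlier lower bound of Koopman type that holds uniformly over reversible chains and moving targets.

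This paper proves two such bounds and applies them to the allocation problem.

- Theorem 1 is a non-asymptotic bound for reciprocal networks. For $\bar u\le1/2$, it shows that no timing improves the exponent $\mu$ by more than a factor $1/(1-\beta)$.
- Theorem 2 covers every $\bar u\le1$. It gives Koopman's formula as a lower bound, up to a vanishing additive error, when $M\to\infty$ and $M\beta$ stays bounded.
- Theorem 3 deduces that long-campaign water-filling is near-optimal on reciprocal networks when the agents worth targeting hold a small share of the centrality. In the power-law regime described in the abstract, it identifies the limiting optimal cost and shows that reciprocity cannot be dropped.

Section 2 states the problem and Section 3 collects three lemmas. Section 4 analyzes the water-filling benchmark and a directed network on which it is beaten. Section 5 contains the main results. An example and concluding remarks follow.

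## 2. Problem statement

We use the model of [2]. The agents $i=1,\dots,N$ have opinions $x_i\in[0,1]$ and interact through weights $a_{ij}\ge0$. The graph is strongly connected, with Laplacian $L$. The centrality vector $v$ satisfies $v^\top L=0$ and $\sum_i v_i=1$. We number the agents so that $v_1\ge\dots\ge v_N>0$, and write
$$V_j=v_1+\dots+v_j,\qquad \langle f\rangle=\sum_i v_if_i,\qquad \|f\|^2=\langle f^2\rangle,\qquad P_t=e^{-tL}.$$
Products and functions of vectors are taken componentwise.

Let $d\in\{0,1\}$ be the desired opinion and $y_i=|d-x_i|$ the opinion gap. A *strategy* consists of dates $0\le t_1<\dots<t_M$ and actions $u_k=(u_{ik})_i$ with
$$0\le u_{ik}\le\bar u,\qquad \sum_{i,k}u_{ik}\le B,$$
where $0<\bar u\le1$ and $0<B\le MN\bar u$. The gap starts from $y^0\in[0,1]^N$ and evolves by
$$\dot y=-Ly\ \text{ between campaigns},\qquad y(t_k)=(1-u_k)\,y(t_k^-).\tag{1}$$

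The cost is the limiting gap per agent, $J=\langle y(t_M)\rangle$. We denote by $J^\star$ its infimum over all strategies. Since $J$ is linear in $y^0$, a network starting from consensus is represented by $y^0=\mathbf 1$. No restriction is placed on the gaps between dates, so our lower bounds also hold when the dates are constrained.

**Definition 1.** The *exposure* and the *footprint* of $u$ are
$$\mu(u)=\sum_k\langle u_k\rangle,\qquad \beta(u)=\sum_i v_i\max_k u_{ik}.$$

The footprint is at most $\bar u$ times the total centrality of the agents who are ever targeted.

**Assumption 1.** The network is *reciprocal*: $v_ia_{ij}=v_ja_{ji}$ for all $i,j$.

This holds whenever each agent averages, at a speed of its own, over its neighbors in a weighted undirected graph. Under Assumption 1, $P_t$ is self-adjoint for the inner product $\langle fg\rangle$, with spectrum in $(0,1]$. Hence $r\mapsto\langle fP_rf\rangle$ is a nonnegative combination of nonincreasing exponentials. In particular it is nonincreasing and log-convex.

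**Remark 1.** Let $Z$ be the stationary Markov chain that jumps from $i$ to $j$ at rate $v_ja_{ji}/v_i$. Expanding (1) gives
$$J=\mathbb E\Big[y^0(Z_0)\prod_k\big(1-u_k(Z_{t_k})\big)\Big].\tag{2}$$
Under Assumption 1, $Z$ is reversible with semigroup $P_t$. By (2), cancelling some actions increases $J$ by at most their exposure. The increase is also at most the probability that $Z$ meets a cancelled action.

## 3. Preliminaries

Assumption 1 holds throughout this section. We will accompany $y$ by two auxiliary states, one following the consensus dynamics forward in time and the other backward. The first lemma produces Lyapunov functions for such systems. It rests on Rockafellar's monotonicity property of saddle functions [13]. A similar forward-backward cancellation is used in mean field games [14].

**Lemma 1.** *Let $H(p,z)$ be continuously differentiable on a product of convex sets, concave in $p\in\mathbb R^2$ and convex in $z\in\mathbb R$. Suppose each agent has a state $(p_i,z_i)$ in this domain, with $\dot p=-Lp$ in both coordinates and $\dot z=Lz$. Then $\langle H(p,z)\rangle$ is nondecreasing.*

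**Proof:** Write $H_p^i,H_z^i$ for the derivatives at $(p_i,z_i)$. By reciprocity,
$$\frac{d}{dt}\langle H\rangle=\frac12\sum_{i,j}v_ia_{ij}\Big[(H_z^i-H_z^j)(z_i-z_j)-(H_p^i-H_p^j)\cdot(p_i-p_j)\Big].$$
Put $S=H(p_i,z_j)+H(p_j,z_i)-H(p_i,z_i)-H(p_j,z_j)$. Convexity in $z$ and concavity in $p$ give
$$-(H_z^i-H_z^j)(z_i-z_j)\le S\le-(H_p^i-H_p^j)\cdot(p_i-p_j).$$
Every bracket is therefore nonnegative. ∎

We next construct a suitable $H$, in the spirit of Burkholder's special functions [15]. Define $\chi$ on $[0,1/2)$ by
$$\chi(0)=\chi'(0)=1,\qquad \chi''(G)=-\frac1{(1-2G)(1-G)^2}.$$
For $y>0$ and $F,G\in[0,1/2)$, put $\rho=1-F-G$ and
$$H(y,F,G)=\rho\ln\frac{y(1-G)}{\rho}-F\chi(G).\tag{3}$$

**Lemma 2.** *The function $H$ is concave in $(y,F)$ and convex in $G$. Moreover $\partial_GH\ge\partial_FH$, and for $0\le w<1/2$,*
$$H(y,0,w)-H(y,w,0)=w+(1-w)\ln(1-w).\tag{4}$$

**Proof:** The function $\rho\ln(y/\rho)$ is jointly concave in $(y,\rho)$, and the other terms of (3) are affine in $F$. This gives concavity. Direct differentiation gives
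$$\partial_G^2H=-\frac{F^2}{\rho(1-G)^2}+\frac{F}{(1-2G)(1-G)^2}=\frac{F(1-2F)}{\rho(1-G)(1-2G)}\ge0 .$$

By Taylor's formula, as $G\uparrow1/2$ the value $\chi(G)$ tends to
$$\frac32-\frac12\int_0^{1/2}\frac{ds}{(1-s)^2}=1.$$
Since $\chi$ is concave, it follows that $\chi\ge1$ and $\chi'\le1$. Thus
$$\partial_GH-\partial_FH=\chi(G)-1+F\Big(\frac1{1-G}-\chi'(G)\Big)\ge0.$$
Identity (4) follows by substitution. ∎

The auxiliary states come from a time reversal. The trace left by an action on an agent spreads until halfway to the next action on that agent, and is then run backward so that it returns on time. The same mass is thus reused by every campaign. This is why the footprint, and not the exposure, bounds the size of the auxiliary states.

**Lemma 3.** *Let $0\le w_{ik}\le\bar w<1/2$. There are trajectories $F(t),G(t)\in[0,\bar w]^N$, with finitely many jumps, such that:*

1. *Between jumps, $\dot F=-LF$ and $\dot G=LG$.*
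2. *$F=0$ before the first campaign and $G=0$ after the last. The mass $\langle F+G\rangle$ is a constant $\beta'\le\beta(w)$.*
3. *At campaign $k$, a vector $c_k\ge0$ is transferred from $G$ to $F$. At that date $F_i+G_i\ge w_{ik}$, with equality if $c_{ik}>0$.*
4. *Every other jump transfers a nonnegative vector from $F$ to $G$.*

*If a jump of the last kind falls on a campaign date, it is performed first. The intermediate values also lie in $[0,\bar w]^N$.*

**Proof:** Fix for the moment any $c\in\prod_{i,k}[0,w_{ik}]$. For an agent $j$ and a level $0<\theta<\max_kc_{jk}$, let
$$\mathcal T_{j\theta}=\{t_k:c_{jk}>\theta\},\qquad \pi_{j\theta}(t)=P_{\operatorname{dist}(t,\mathcal T_{j\theta})}\,e_j,$$
where $e_j$ is the $j$th unit vector. Let $F(t)$ be the sum over $j$ and integral over $\theta$ of those $\pi_{j\theta}(t)$ for which the distance is currently increasing. Define $G(t)$ in the same way from those for which it is decreasing.

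Only finitely many sets $\mathcal T_{j\theta}$ occur. Properties 1 and 2 hold, with $\beta'=\sum_jv_j\max_kc_{jk}$. A vector $\pi_{j\theta}$ passes from $F$ to $G$ at the midpoint of two consecutive dates of $\mathcal T_{j\theta}$, which gives property 4. It passes from $G$ to $F$ at the dates of $\mathcal T_{j\theta}$, where it equals $e_j$. The total transfer at $t_k$ is therefore $c_k$, and
$$F_i(t_k)+G_i(t_k)=c_{ik}+r_{ik}(c),$$
where $r_{ik}(c)\ge0$ is the contribution of the pairs $(j,\theta)$ with $t_k\notin\mathcal T_{j\theta}$.

Changing each entry of $c$ by at most $\varepsilon$ changes $\mathcal T_{j\theta}$ only for a set of levels of measure at most $M\varepsilon$. Hence $r$ is continuous. By Brouwer's theorem, the map $c\mapsto(w-r(c))_+$ has a fixed point. For this choice of $c$, property 3 holds.

It remains to prove the upper bounds. The state $F$ starts at zero. Its largest component does not increase under the flow or under the jumps in property 4. A component that increases at a campaign ends at a value at most $F_i+G_i=w_{ik}\le\bar w$. Thus $F\le\bar w$. The same argument, run backward from the last campaign, gives $G\le\bar w$. ∎

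## 4. Performance analysis of the benchmark strategy

Reciprocity is not assumed in this section. The benchmark is the long-campaign water-filling policy of [2] with equal campaign budgets. It applies at every date the action
$$u_i^\star=\min\big\{\bar u,\ (B/M-(i-1)\bar u)_+\big\},$$
which is supported on the $b=\lceil B/(M\bar u)\rceil$ most central agents. Its exposure is
$$\mu^\star=Bv_b+M\bar u\sum_{i<b}(v_i-v_b).\tag{5}$$

Writing $v_i=v_b+(v_i-v_b)$ shows that every strategy has $\mu(u)\le\mu^\star$. As $t_1$ and the gaps between dates tend to infinity, the cost of the benchmark tends to $\langle y^0\rangle(1-\mu^\star/M)^M$. Therefore
$$J^\star\le\langle y^0\rangle\, e^{-\mu^\star}.\tag{6}$$

Let $\Phi$ be the piecewise linear function through the points $(n\bar u,(1-\bar u)^n)$, $n=0,1,\dots$, with $0^0=1$. It is convex and nonincreasing, and $\Phi(\mu)<e^{-\mu}$ for $\mu>0$.

**Proposition 4.1.** *Let $y^0=\mathbf 1$. On every network, $J^\star\ge\Phi(\mu^\star)$. Now fix $\bar u$ and consider a sequence of data $(v,M,B)$ with $M\to\infty$, $\mu^\star\to\mu\in(0,\infty)$ and $v_1/V_b\to0$. There are directed rings with centrality $v$ on which $J^\star\to\Phi(\mu)$.*

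**Proof:** Given $Z$, mark each campaign $k$ independently with probability $u_k(Z_{t_k})/\bar u$, and let $\mathcal N$ be the number of marks. By (2) and Jensen's inequality,
$$J=\mathbb E(1-\bar u)^{\mathcal N}=\mathbb E\,\Phi(\bar u\mathcal N)\ge\Phi(\mu(u))\ge\Phi(\mu^\star).$$

For the second claim, take $a_{i,i-1}=1/v_i$, with indices modulo $N$, and no other links. The centrality is $v$, and $Z$ moves from $i$ to $i+1$ after an exponential time of mean $v_i$. Put $b'=\lfloor B/(M\bar u)\rfloor$ and $\delta=V_{b'}$. Apply $\bar u$ to agents $1,\dots,b'$ at the dates $t_k=(k-1)\delta$. The hypotheses give $M\delta\to\mu/\bar u$, $\delta\to0$ and $v_1/\delta\to0$.

Call a sojourn of $Z$ in $\{1,\dots,b'\}$ a passage. Passages start at rate one, and their length $S$ has mean $\delta$ and variance at most $v_1\delta$. Two given consecutive dates lie in the same passage with probability $\mathbb E(S-\delta)_+\le\sqrt{v_1\delta}$. If $\mathcal N'$ is the number of passages meeting $[t_1,t_M]$, then
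$$\mathbb E(\mathcal N-\mathcal N')_+\le M\sqrt{v_1\delta}\to0.$$
Both counts have mean $M\delta$, so $\mathbb E|\mathcal N-\mathcal N'|\to0$.

The starting times of the passages form a stationary renewal process whose increments have mean $1$ and variance at most $v_1\to0$. Hence $\mathcal N'$ converges in law to $\lfloor\mu/\bar u+\xi\rfloor$, with $\xi$ uniform on $[0,1]$. This gives $J\to\Phi(\mu)$. ∎

The ring carries the effect of each campaign away from the targeted agents and brings them untouched opinion just in time for the next one. We now bound how far a reciprocal network can imitate this.

## 5. General optimal control strategy

### 5.1. Moderate saturation

**Theorem 1.** *Let Assumption 1 hold and let $y^0\in(0,1]^N$. For any dates and any actions $u_{ik}\le1/2$,*
$$J\ \ge\ \exp\Big(-\frac{\mu(u)-\langle\ln y^0\rangle}{1-\beta(u)}\Big).\tag{7}$$
*More generally, if $u_{ik}<1$ and $0\le w_{ik}\le\min\{u_{ik},1/2\}$, then*
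$$(1-\beta(w))\ln J\ \ge\ \langle\ln y^0\rangle-\sum_{i,k}v_i\Big[w_{ik}+(1-w_{ik})\ln\frac{1-w_{ik}}{1-u_{ik}}\Big].\tag{8}$$

**Proof:** Inequality (7) is the case $w=u$ of (8). By continuity we may assume $\max w_{ik}<1/2$. Take $F,G$ from Lemma 3 and follow the quantity $\langle H(y,F,G)\rangle$. Its initial value is $\langle(1-G)\ln y^0\rangle\ge\langle\ln y^0\rangle$. It does not decrease between jumps, by Lemmas 1 and 2. It does not decrease under transfers from $F$ to $G$, because $\partial_GH\ge\partial_FH$.

Consider agent $i$ at campaign $k$, and drop the indices. Since $\rho\le1-w$, multiplying $y$ by $1-u$ lowers $H$ by at most $-(1-w)\ln(1-u)$. A nonzero transfer from $G$ to $F$ takes place within the segment $F+G=w$, along which $H$ is monotone. It therefore lowers $H$ by at most the nonnegative quantity (4). The sum of these two losses is the bracket in (8).

After the last campaign, $G=0$ and $\langle F\rangle=\beta'$. By concavity,
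$$\langle H\rangle=\Big\langle(1-F)\ln\frac{y}{1-F}\Big\rangle-\beta'\le(1-\beta')\ln\frac{J}{1-\beta'}-\beta'\le(1-\beta')\ln J.$$
Since $\ln J\le0$ and $\beta'\le\beta(w)$, this proves (8). ∎

Some dependence on the footprint is necessary. Broadcasting $\bar u$ to all agents from $y^0=\mathbf 1$ gives $J=(1-\bar u)^M<e^{-\mu}$ on every network.

### 5.2. Arbitrary saturation

The preceding proof needs $F+G<1$, and (8) degenerates as the actions approach $1$. For strong actions we use a different argument. On a short time window, we enlarge the set of transitions removed by the campaigns until it is symmetric on average. Reciprocity allows this without exceeding the exposure.

For $0<\lambda\le1$, define
$$\phi_\lambda(y)=\begin{cases}y,&y\le\lambda,\\ \lambda+\lambda\ln(y/\lambda),&y\ge\lambda.\end{cases}$$
This function is concave, increasing and $1$-Lipschitz. It satisfies $\phi_\lambda(y)\le y$ and $y\phi_\lambda'(y)\le\lambda$.

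**Theorem 2.** *For all $\Lambda,\varepsilon>0$ there is $M_0=M_0(\Lambda,\varepsilon)$ with the following property. Let Assumption 1 hold, and let $y^0\in[0,1]^N$. For any $M\ge M_0$ dates, any actions $u_{ik}\in[0,1]$ with $M\beta(u)\le\Lambda$, and any $\lambda\in(0,1]$,*
$$J\ge\langle\phi_\lambda(y^0)\rangle-\lambda\mu(u)-\varepsilon.$$
*In particular, if $y^0=\mathbf 1$, then $J\ge e^{-\mu(u)}-\varepsilon$.*

Fix $\lambda$, write $\phi=\phi_\lambda$, and put
$$\Psi(t)=\langle\phi(y(t))\rangle,\qquad W(t)=\langle y(t)+y(t)^2\rangle.$$
By Jensen's inequality, $\Psi$ is nondecreasing between campaigns. The function $W$ is nonincreasing at all times and takes values in $[0,2]$. We first treat a single window.

**Lemma 4.** *Let Assumption 1 hold. Let $I=[a,a']\subset[0,\infty)$ have length $n\tau$, with $n\ge2$, and suppose no nonzero action occurs in $I$ within distance $\tau$ of its endpoints. Let $\mu_I$ be the exposure in $I$, and set*
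$$Q_I=\frac1{2\tau}\int_0^{2\tau}\sum_{\substack{t_k,t_l\in I\\|t_k-t_l|\le r}}\langle u_kP_ru_l\rangle\,dr .$$
*Then*
$$\Psi(a')-\Psi(a)\ge-\lambda\mu_I-4\sqrt{2nQ_I\,\big(W(a)-W(a')\big)}.\tag{9}$$

**Proof:** Let $s$ range over $S=[a,a'-\tau]$. A bar denotes the average over $s\in S$, and matrix inequalities are entrywise.

*Symmetrization.* Let $\Pi_s$ be the propagator of (1), so that $y(s+\tau)=\Pi_sy(s)$. Put
$$T_{ij}=v_i(P_\tau)_{ij},\qquad (R_s)_{ij}=v_i(P_\tau-\Pi_s)_{ij}.$$
Then $T$ is symmetric and $0\le R_s\le T$. The union bound over the campaigns gives
$$(R_s)_{ij}\le\sum_{s<t_k\le s+\tau}\ \sum_h v_hu_{hk}\,(P_{s+\tau-t_k})_{hi}\,(P_{t_k-s})_{hj}.\tag{10}$$
For each nonzero action in $I$, the lag $r=t_k-s$ runs through the whole interval $(0,\tau]$. The substitution $r\mapsto\tau-r$ shows that the average of the right side of (10) is a symmetric matrix. The sum of its entries is $\tau\mu_I/|S|$.

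Set $\theta_{ij}=(\bar R_{ji}-\bar R_{ij})/(T_{ij}-\bar R_{ij})$ if $\bar R_{ji}>\bar R_{ij}$, and $\theta_{ij}=0$ otherwise. Since $\bar R_{ji}\le T_{ij}$, we have $\theta_{ij}\le1$ and $\theta_{ij}T_{ij}\le\bar R_{ji}$. The matrices
$$(D_s)_{ij}=(R_s)_{ij}+\theta_{ij}(T-R_s)_{ij}$$
therefore satisfy
$$R_s\le D_s\le T,\qquad D_s\le R_s+\bar R^\top,\qquad \bar D=\max(\bar R,\bar R^\top).\tag{11}$$
In particular $\bar D$ is symmetric, and the sum of its entries is at most $\tau\mu_I/|S|$.

*Change of $\Psi$.* Write $y=y(s)$ and $y'=y(s+\tau)$. From $D_s\ge R_s$ we get $\sum_j(T-D_s)_{ij}y_j\le v_iy_i'$. Concavity then gives
$$\sum_j(T-D_s)_{ij}\big[\phi(y_i')-\phi(y_j)\big]\ge\phi'(y_i')\sum_j(T-D_s)_{ij}(y_i'-y_j)\ge-\lambda\sum_j(D_s)_{ij}.$$
Both marginals of $T$ equal $v$. Summing over $i$, we obtain
$$\Psi(s+\tau)-\Psi(s)\ge-\lambda\sum_{i,j}(D_s)_{ij}+\sum_{i,j}(D_s)_{ij}\big[\phi(y_i(s+\tau))-\phi(y_j(s))\big].$$

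Apply $\tau^{-1}\int_S ds$. The left side becomes the mean of $\Psi$ over $[a'-\tau,a']$ minus its mean over $[a,a+\tau]$. These intervals contain no actions, so this is at most $\Psi(a')-\Psi(a)$. The first term on the right becomes at least $-\lambda\mu_I$. Call the integrated second term $X$.

*Estimate of $X$.* Because $\bar D$ is symmetric, $X$ is unchanged if we subtract $\phi(y_i(a))-\phi(y_j(a))$ inside the bracket. Put
$$f_s=\sum_{s<t_k\le s+\tau}P_{s+\tau-t_k}u_k,\qquad g_s=\sum_{s<t_k\le s+\tau}P_{t_k-s}u_k,\qquad \omega=\sup_{t\in I}\|y(t)-y(a)\|.$$
By (10) and (11), the row sums of $D_s$ are at most $v(f_s+\bar g)$ and its column sums are at most $v(g_s+\bar f)$. Since $\phi$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives
$$|X|\le\frac{2\omega}{\tau}\int_S\big(\|f_s\|+\|g_s\|\big)\,ds.$$
Expand $\|f_s\|^2$ using self-adjointness, and substitute $r=2(s+\tau)-t_k-t_l$, which lies in $[\,|t_k-t_l|,2\tau]$. This gives $\tau^{-1}\int_S\|f_s\|^2ds\le Q_I$. The same bound holds for $g_s$, with $r=t_k+t_l-2s$. Hence $|X|\le4\omega\sqrt{nQ_I}$.

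Finally, for $t\in I$ write $y(t)=P_{t-a}y(a)-e$, where $0\le e\le1$. Then
$$\|e\|^2\le\langle e\rangle=\langle y(a)\rangle-\langle y(t)\rangle.$$
Since the spectrum of $P_{t-a}$ lies in $(0,1]$,
$$\|y(a)-P_{t-a}y(a)\|^2\le\|y(a)\|^2-\|P_{t-a}y(a)\|^2\le\|y(a)\|^2-\|y(t)\|^2.$$
Thus $\omega^2\le2(W(a)-W(a'))$, and (9) follows. ∎

**Proof of Theorem 2:** We cancel a few actions and cut time into windows for which $\sum_IQ_I$ is small. All $M$ dates are retained, even if their actions are cancelled. Fix integers $K,n,p\ge2$ with $2^p\le M$.

*Step 1: removing heavily repeated exposure.* Let $\hat u=\max_ku_k$ and $h_k=\sum_lP_{|t_k-t_l|}\hat u$. The part of this sum with $l\ge k$, evaluated at $Z_{t_k}$, is a nonnegative supermartingale in $k$ with initial mean $M\beta(u)\le\Lambda$. By reversibility, the same holds in reversed time for the part with $l\le k$. The maximal inequality gives
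$$\mathbb P\big(h_k(Z_{t_k})>K\text{ for some }k\big)\le4\Lambda/K.$$
Cancel $u_{ik}$ wherever $h_k(i)>K$. By Remark 1 this raises $J$ by at most $4\Lambda/K$. For the remaining actions put $C_k(r)=\langle u_kP_ru_k\rangle$. Then
$$\sum_{k,l}C_k(|t_k-t_l|)\le\sum_k\langle u_kh_k\rangle\le K\Lambda.\tag{12}$$

*Step 2: choosing the windows.* Let $\ell_m(t)$ be the $m$th smallest of the distances $|t-t_l|$. Since $C_k$ is nonincreasing, grouping the dates by rank gives
$$\sum_{j=1}^p2^{j-1}C_k\big(\ell_{2^j}(t_k)\big)\le\sum_lC_k(|t_k-t_l|).$$
By (12), there is $m\in\{2,4,\dots,2^p\}$ such that $\ell=\ell_m$ satisfies
$$m\sum_kC_k(\ell(t_k))\le2K\Lambda/p.\tag{13}$$

The function $\ell$ is positive and $1$-Lipschitz. Hence $\sigma(t)=4\int_0^tds/\ell(s)$ is an increasing bijection of $\mathbb R$, and $|d\ln\ell/d\sigma|\le1/4$ almost everywhere. Cut the line into windows at the points where $\sigma\in\xi+\mathbb Z$. On each window $I$, the function $\ell$ varies by a factor of at most $e^{1/4}$. It follows that
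$$\ell(t)/6\le|I|\le\ell(t)/3\qquad(t\in I).\tag{14}$$
In particular, a window contains fewer than $m$ dates.

A date within $|I|/n$ of an endpoint of its window is within $\sigma$-distance $e^{1/4}/n$ of that endpoint. For $\xi$ uniform on $[0,1]$, this has probability at most $3/n$. Fix $\xi$ for which there are at most $3M/n$ such dates. Cancel their actions, and also the actions in the window containing time $0$. This raises $J$ by at most $3\Lambda/n+2^p\Lambda/M$, and preserves (12) and (13). Lemma 4 now applies to every later window, with $\tau=|I|/n$.

*Step 3: bounding $\sum_IQ_I$.* For $x>0$, define
$$\Gamma(x)=\sum_I\sum_{t_k,t_l\in I}\langle u_kP_{x|I|}u_l\rangle,$$
and let $\Gamma_0(x)\le\Gamma(x)$ be the same sum restricted to $|t_k-t_l|\le x|I|$. Then
$$\sum_IQ_I=\frac n2\int_0^{2/n}\Gamma_0(x)\,dx.$$

We have $\langle u_kP_ru_l\rangle\le(C_k(r)+C_l(r))/2$. With (12) this gives $\Gamma_0(x)\le K\Lambda$. With (13) and (14) it gives $\Gamma(6)\le2K\Lambda/p$. For $x\le1$, split each window into $\lceil1/x\rceil$ equal pieces and apply the Cauchy–Schwarz inequality to the sum over the pieces. This yields
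$$\Gamma(x)\le\lceil1/x\rceil\,\Gamma_0(x)\le2K\Lambda/x.$$

The function $\Gamma$ is a nonnegative combination of exponentials, so it is log-convex. We interpolate between the points $x/2$ and $6$, the latter receiving weight at least $x/12$. This gives
$$\Gamma(x)\le\frac{4K\Lambda}{x}\,p^{-x/12}\qquad(0<x\le1).$$
Consequently
$$\sum_IQ_I\le\eta(p):=\frac{nK\Lambda}{2}\int_0^{2/n}\min\Big\{1,\frac{4p^{-x/12}}{x}\Big\}\,dx.$$
For fixed $K$ and $n$, dominated convergence gives $\eta(p)\to0$ as $p\to\infty$.

*Step 4: conclusion.* The function $\Psi$ does not decrease on the first window. Sum (9) over the later windows up to the last date. The total decrease of $W$ is at most $2$, so the square roots add up to at most $8\sqrt{n\eta(p)}$. Since $\phi(y)\le y$, the original strategy satisfies
$$J\ge\langle\phi(y^0)\rangle-\lambda\mu(u)-\frac{4\Lambda}K-\frac{3\Lambda}n-8\sqrt{n\eta(p)}-\frac{2^p\Lambda}M.$$
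Choose $K$ and $n$, then $p$, then $M_0\ge2^p$, so that the four errors sum to at most $\varepsilon$. For $y^0=\mathbf 1$, take $\lambda=e^{-\mu(u)}$. ∎

**Remark 2.** With actions in $\{0,1\}$, Theorem 2 is a statement about any finite stationary reversible chain in continuous time. If $S_1,\dots,S_M$ are subsets of a set of stationary mass $O(1/M)$, then
$$\mathbb P\big(Z_{t_k}\notin S_k\text{ for all }k\big)\ge\exp\Big(-\sum_k\mathbb P(Z_{t_k}\in S_k)\Big)-o(1)$$
as $M\to\infty$, uniformly in the chain, the sets and the dates. A searcher confined to such a set cannot asymptotically beat Koopman's formula.

### 5.3. Optimal budget allocation

We return to the problem of Section 2, in which the marketer may address any agent. The next assumption says that centralities decay at least like a power of the rank.

**Assumption 2.** There are constants $C_0\ge1$ and $\gamma>0$ such that $v_i\le C_0(j/i)^\gamma v_j$ whenever $j\le i$.

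**Theorem 3.**

**(a)** *Let Assumption 1 hold, with $\bar u\le1/2$ and $y^0\in(0,1]^N$. Put $\kappa=-\ln(1-\bar u)/\bar u$, and let $\alpha$ be the total centrality of the agents with $\kappa v_i>v_b$. For all $M$ and $B$,*
$$\mu^\star-\ln\langle y^0\rangle\ \le\ -\ln J^\star\ \le\ \frac{\mu^\star-\langle\ln y^0\rangle}{1-\bar u\alpha}.\tag{15}$$

**(b)** *Fix $\bar u\in(0,1]$ and let $y^0=\mathbf 1$. Consider a sequence of problems satisfying Assumptions 1 and 2, with fixed $C_0$ and $\gamma$, such that $M\to\infty$, $B\ge M\bar u$ and $\mu^\star\to\mu\in(0,\infty)$. Then $J^\star\to e^{-\mu}$, and the benchmark attains this limit.*

**(c)** *If in (b) we also have $v_1/V_b\to0$, then the infimum of $J^\star$ over all strongly connected networks with the same centralities tends to $\Phi(\mu)<e^{-\mu}$.*

**Proof:** (a) The left inequality is (6). For the right one, let $A=\{i:\kappa v_i>v_b\}$, which contains $1,\dots,b$. Given a strategy, apply (8) with $w_{ik}=u_{ik}$ on $A$ and $w_{ik}=0$ elsewhere. Then $\beta(w)\le\bar u\alpha$.

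Since $-\ln(1-u)\le\kappa u$ on $[0,\bar u]$, the sum in (8) is at most $\sum_{i,k}\tilde v_iu_{ik}$, where $\tilde v_i=v_i$ on $A$ and $\tilde v_i=\kappa v_i$ elsewhere. We have $\tilde v_i=v_i$ for $i\le b$, and $\tilde v_i\le v_b$ for $i>b$. By (5), this sum is at most $\mu^\star$.

(b) The upper bound is again (6). For the lower bound, fix an integer $z\ge1$ and cancel all actions on agents $i>zb$. By Assumption 2 and (5), the cancelled exposure is at most $C_0z^{-\gamma}Bv_b\le C_0z^{-\gamma}\mu^\star$.

Since $B\ge M\bar u$, we have $\mu^\star\ge M\bar uV_b/2$. The remaining actions therefore satisfy
$$M\beta\le M\bar u\,zV_b\le2z\mu^\star.$$
Theorem 2 applies uniformly over all strategies. With Remark 1 it gives
$$\liminf J^\star\ge e^{-\mu}-C_0z^{-\gamma}\mu.$$
Now let $z\to\infty$.

(c) This is Proposition 4.1. ∎

Under Assumption 2 we have $\alpha\le(C_0\kappa)^{1/\gamma}V_b$. Starting from consensus, (15) then determines the optimal exponent up to a relative error $O(V_b)$, however large that exponent is. Unequal initial opinions contribute terms to the numerators in (15) that do not grow with the budget.

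## 6. Example

Take $v_i$ proportional to $i^{-\gamma}$ with $0<\gamma<1$, as for degree-normalized averaging on an undirected graph with power-law degrees. Let
$$b=\lfloor\sqrt N\rfloor,\qquad M=\lceil\mu/(\bar uV_b)\rceil,\qquad B=Mb\bar u,\qquad y^0=\mathbf 1.$$
As $N\to\infty$, these data satisfy the conditions of Theorem 3(b) and (c). For $\mu=1$, the limiting optimal costs are as follows.

| Saturation $\bar u$ | Every reciprocal network | Best directed network |
|---|---|---|
| $0.2$ | $0.368$ | $0.328$ |
| $0.5$ | $0.368$ | $0.250$ |
| $1$ | $0.368$ | $0$ |

With $\bar u=1$, reaching a fixed residual $r\in(0,1)$ requires limiting exposure $\ln(1/r)$ on every reciprocal network, and only $1-r$ on the ring. The ratio is unbounded as $r\to0$.

## 7. Conclusions

On reciprocal networks whose most influential agents hold a small share of the centrality, we have bounded the performance of every space-time strategy. In the regimes of Theorem 3, a marketer starting from consensus and facing no deadline gains almost nothing from knowing more than the centralities. The long-campaign policy of [2] is then near-optimal for the general problem. On directed networks the topology has additional value, and Proposition 4.1 gives its largest limiting value.

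Several questions remain. We do not know whether (7) holds for actions above $1/2$, and the proof of Theorem 2 gives no practical value of $M_0$. With a deadline, or with unequal initial opinions and a small exposure, our lower bounds remain valid but need not be attained.
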